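# Minimal numbers of replicas for free energy estimation from energy samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighboring replicas of an extensive system of size $n$ overlap only if their number grows like $\sqrt n$. We determine how far this number can be reduced when the aim is to estimate a ratio of partition functions. Energies lie in $[0,n]$, inverse temperatures are chosen adaptively in a fixed interval, and each replica supplies $n^a$ independent equilibrium energies, with $a>1$. If the partition function has no zeros in a given complex neighborhood of the interval, the least number of replicas in the worst case is asymptotic to $\log n/(2s\gamma)$ for $2s-1<a<2s+1$, $s=1,2,\dots$. Here $\gamma$ is a conformal modulus. If zeros may approach the real axis at one known temperature, avoiding a wedge of half-angle less than $\pi/4$, the number is of order $\log^2n$. If that temperature is unknown, it is of order $\sqrt{n/\log n}$, as it is with no assumption on the zeros. The lower bounds apply to arbitrary estimators and use only systems whose heat capacity is of order $n$.

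## I. Introduction

A ladder of temperatures serves to exchange configurations and to measure free energy differences. Both uses are normally limited by overlap. Predescu [1] bounded the acceptance probability of a Monte Carlo move on both sides in terms of the Rényi divergence of order $1/2$. With $Q$ the partition function and $F=\log Q$, the divergence for a swap between $\beta$ and $\beta'$ is

$$
D_{1/2}=2\left[F(\beta)+F(\beta')-2F(\bar\beta)\right],\qquad \bar\beta=(\beta+\beta')/2. \tag{1}
$$

Keeping it bounded forces the number of replicas to grow like the square root of the heat capacity, as also found by Kofke [2]. Reference [1] further constructs estimators of partition function ratios that are less sensitive to poor overlap. How many replicas could the best possible estimator dispense with?

The total number of energy samples needed for such a ratio is well understood [3–5]. For a system of size $n$, it is of order $n$ up to logarithms. The ladders used in this theory have $\sqrt n$ or more temperatures, again up to logarithms [4,6,7], and bounds for prescribed ensembles are expressed through their overlaps [8]. Thermodynamic integration, on the other hand, needs no overlap if $F$ is regular enough, and it can exploit higher cumulants [9]. We are not aware of an earlier determination of the number of temperatures that is valid for all estimators. We give one here in terms of the complex zeros of $Q$.

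A *system of size $n$* is a finite, nonzero, positive measure $\nu$ on $[0,n]$, the density of states. Its partition function is $Q(\beta)=\int e^{-\beta E}\nu(dE)$. Fix an interval $I=[\beta_-,\beta_+]$, an exponent $a>1$, and a tolerance $0<\eta\le 1/10$.

A *procedure with $K$ replicas* selects at most $K$ points of $I$, one after another. At each point $\beta$ it receives

$$
M=\lfloor n^a\rfloor
$$

independent energies with law $e^{-\beta E}\nu(dE)/Q(\beta)$. Its choices may be random and may depend on all earlier data, and its computations are unrestricted. It *succeeds* on a class $\mathcal C$ if, for every system in $\mathcal C$, it estimates

$$
\Delta=F(\beta_+)-F(\beta_-)
$$

within $\eta$ with probability at least $3/4$. Let $K_n(\mathcal C)$ be the least $K$ for which success is possible. Let $\overline K_n(\mathcal C)$ be the corresponding number when the whole curve $F(\beta)-F(\beta_-)$ must be estimated within $\eta$, uniformly on $I$.

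Let $\Omega\supset I$ be a bounded Jordan domain, symmetric about the real axis. Define $\gamma>0$ by requiring that $\Omega\setminus I$ be conformally equivalent to the annulus $1<|\zeta|<e^\gamma$. Let $\mathcal Z$ be the class of systems with $Q\ne0$ in $\Omega$. This is the usual way of expressing the absence of a phase transition. For a suitable $\Omega$, it holds for zero-field Ising models of bounded degree in the correlation decay regime [10].

**Theorem 1.** *Let $k\ge1$ be an integer and $k<a<k+1$. As $n\to\infty$,*

$$
K_n(\mathcal Z)\sim\frac{\log n}{2\lceil k/2\rceil\,\gamma},\qquad
\overline K_n(\mathcal Z)\sim\frac{\log n}{k\,\gamma}. \tag{2}
$$

The dependence on the length of the runs is a staircase. For estimating $\Delta$, runs of length $n^{2.99}$ save no replicas, to leading order, over runs of length $n^{1.01}$. Runs of length $n^{3.01}$ save half of them.

To allow for a transition at $\beta_c\in I$, fix $0<\phi<\pi/4$. Let $\mathcal Z(\beta_c)$ be the class of systems with $Q\neq0$ in the double wedge

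$$
W(\beta_c)=\{\beta\in\Omega:\ |\operatorname{Im}\beta|<\tan\phi\;|\operatorname{Re}\beta-\beta_c|\}.
$$

**Theorem 2.** *For every $a>1$ and every fixed $\beta_c\in I$,*

$$
K_n(\mathcal Z(\beta_c))=\Theta(\log^2n). \tag{3}
$$

**Theorem 3.** *For every $a>1$ and every class $\mathcal C$ of systems of size $n$ that contains $\bigcup_{\beta_c\in I}\mathcal Z(\beta_c)$,*

$$
K_n(\mathcal C)=\Theta\big(\sqrt{n/\log n}\,\big). \tag{4}
$$

All systems used in the lower bounds have energy variance of order $n$ throughout $I$. The overlap criterion therefore prescribes about $\sqrt n$ replicas for each of them and does not distinguish the three cases.

Several ingredients are classical. Interpolating $\log Q$ in a zero-free region is Barvinok's method [11]. Our quadrature is Turán's [12], transplanted by a conformal map as in Refs. [13,14]. Defeating a quadrature by an even power of its node polynomial, and handling adaptivity by conditioning, are standard in optimal integration [13,15]. The geometrically clustered poles behind Theorem 2 go back to Newman [16]. Moment matching is a familiar source of indistinguishable sums [17].

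The main new step is Proposition 4, which transfers lower bounds from quadrature to sampling. It embeds a space of polynomials into genuine densities of states, with almost no loss of amplitude. Within this family, an entire energy histogram reveals no more than $\lfloor a\rfloor$ derivatives of $F$.

Section II proves the upper bounds in Theorem 1. Section III establishes the reduction, which Section IV uses to complete Theorem 1 and prove Theorem 2. Section V proves Theorem 3. Two technical estimates are proved in the appendices.

## II. The free energy as a quadrature problem

Throughout, $n$ is large. The positive constants $c,C$ may depend on fixed parameters, but not on $n$ or on the system. We write $\|\cdot\|_X$ for the supremum norm on $X$. Let $\mathcal E_\gamma$ be the interior of the ellipse with foci $\pm1$ and semiaxis sum $e^\gamma$. For a polynomial $P$ of degree at most $d$ and an interval $X$, the inequalities of Markov and Bernstein read

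$$
\|P'\|_X\le \frac{2d^2}{|X|}\|P\|_X,\qquad
\|P\|_{\mathcal E_\gamma}\le e^{\gamma d}\|P\|_{[-1,1]}. \tag{5}
$$

There is a conformal map $x:\Omega\to\mathcal E_\gamma$ that commutes with conjugation and maps $I$ increasingly onto $[-1,1]$. Indeed, symmetric Riemann maps take both $(\Omega,I)$ and $(\mathcal E_\gamma,[-1,1])$ to the unit disk with a centered real segment. The modulus determines the length of that segment. By Carathéodory's theorem, $x$ extends to a homeomorphism of the closures.

In this section $k$ is any integer with $1\le k<a$, and $m=2\lceil k/2\rceil$. Take a system in $\mathcal Z$, normalized by $F(\beta_-)=0$. The function $F$ is analytic in $\Omega$ and satisfies $\operatorname{Re}F\le n|\beta-\beta_-|$. The Borel–Carathéodory inequality, applied through a Riemann map, gives $|F|\le Cn$ on each compact subset. Hence

$$
f(x)=\frac{d}{dx}F(\beta(x)),\qquad \Delta=\int_{-1}^1f(x)\,dx,
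$$

and $|f|\le Cn$ on $\mathcal E_{\gamma'}$ for each fixed $\gamma'<\gamma$. The $i$th Chebyshev coefficient of $f$ is thus $O(ne^{-\gamma' i})$. Truncating the series and using Eq. (5), we obtain a polynomial $f_d$ of degree less than $d$ with

$$
\max_{0\le l<k}\|(f-f_d)^{(l)}\|_{[-1,1]}\le Cd^Cne^{-\gamma'd}. \tag{6}
$$

We next see what one replica measures. Every cumulant of the energy of fixed order is $O(n)$, by Cauchy's estimate. Therefore $(E-\langle E\rangle)/\sqrt n$ has bounded moments of every fixed order. Put $\alpha=(a-k)/4$. By Chebyshev's inequality, its first $k$ sample moments have errors at most $n^\alpha M^{-1/2}$, except with probability $O(n^{-2\alpha})$.

Cumulants are polynomials in the moments, and the errors of the sample cumulants do not depend on the centering. The first $k$ sample cumulants of $E$ consequently have errors $O(n^{k/2+\alpha}M^{-1/2})=O(n^{-\alpha})$. By the chain rule, a replica determines $f,\dots,f^{(k-1)}$ at its temperature to this accuracy.

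Let $p$ be the real monic polynomial of degree $K$ that minimizes $\int_{-1}^1p^m$. Minimality gives

$$
\int_{-1}^1p^{m-1}q\,dx=0\qquad(\deg q<K). \tag{7}
$$

Thus $p$ is the orthogonal polynomial for the weight $p^{m-2}$, and it has simple zeros $x_1,\dots,x_K$ in $(-1,1)$. We place the replicas at $\beta(x_j)$. Let $Hf$ be the polynomial of degree less than $kK$ that matches $f,\dots,f^{(k-1)}$ at these nodes. Appendix A shows that

$$
\|Hf\|_{[-1,1]}\le CK^C\max_{j,\ 0\le l<k}|f^{(l)}(x_j)|. \tag{8}
$$

The operator $H$ reproduces polynomials of degree less than $kK$. It also preserves the integral of every polynomial $P$ of degree less than $mK$. For even $k$ this is immediate. For odd $k$ we have $P-HP=p^{m-1}q$ with $\deg q<K$, and Eq. (7) applies.

Our estimator is the integral of the interpolant built from the measured derivatives. By Eqs. (6) and (8), with probability $1-O(Kn^{-2\alpha})$,

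$$
|\widehat\Delta-\Delta|\le CK^C\left(n^{-\alpha}+ne^{-\gamma'mK}\right). \tag{9}
$$

The indefinite integral estimates the whole curve with the same bound, with $k$ in place of $m$. For $K=\lceil(1+\epsilon)\log n/(m\gamma')\rceil$, both the error and the failure probability are $O(n^{-c})$. Letting $\epsilon\downarrow0$ and $\gamma'\uparrow\gamma$ proves the upper bounds in Eq. (2).

## III. Reduction of a replica to finitely many derivatives

From now on $k=\lfloor a\rfloor$ and $m=2\lceil k/2\rceil$. Fix a small $h\in(0,1]$ such that $\overline\Omega$ lies in the strip $|\operatorname{Im}\beta|<\pi/h$, and set

$$
z=e^{-h\beta},\qquad t=\frac z{1+z}.
$$

The map $\beta\mapsto t$ is injective in the strip. Let $G$ stand for either $\Omega$ or $W(\beta_c)$, and put

$$
J=t(I),\qquad t_-=t(\beta_-),\qquad S=t(\overline G)\cup[0,1].
$$

Finally, fix $0<c_0<\min\{1/64,\ (k+1-a)/(20k+24)\}$.

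**Proposition 4.** *Let $N$ be an integer with $\log n\le N\le n^{c_0}$, and let $K\le N$. Let $\mathcal U$ be a linear space of real polynomials in $t$, of degree at most $N$ and vanishing at $t_-$. Assume that*

1. *$\|U\|_S\le nN^{-6}\|U\|_J$ for all $U\in\mathcal U$;*
2. *for any $K$ points of $J$, some nonzero $u\in\mathcal U$ has vanishing derivatives of orders $1,\dots,k$ at all of them.*

*Then, for large $n$, no procedure with $K$ replicas succeeds in estimating the curve on the class of systems without zeros in $G$. If $u$ can always be chosen monotone on $J$, none succeeds in estimating $\Delta$.*

*Proof.* We first attach a system to each element of the ball

$$
\mathcal B=\{U\in\mathcal U:\|U\|_J\le100N\}.
$$

Set $N_1=(k+2)N$, $L=2N_1^4$, $b=\lfloor n/L\rfloor$, and

$$
R_U(t)=\sum_{i=0}^{k+2}\frac{(U(t)/b)^i}{i!},\qquad
Q_U(\beta)=\left[(1+z)^LR_U(t)\right]^b. \tag{10}
$$

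The first assumption gives $\|U/b\|_S=O(1/N)$. Hence $\|R_U-1\|_S=o(1)$, and $Q_U$ has no zeros in $G$.

To see that $Q_U$ is a partition function, consider the Bernstein operator

$$
(B_Lq)(t)=\sum_{i=0}^L\binom Li q(i/L)\,t^i(1-t)^{L-i}.
$$

It maps the polynomials of degree at most $N_1$ to themselves. On this space, Taylor's formula and Eq. (5) give

$$
\|B_Lq-q\|_{[0,1]}\le\frac{\|q''\|_{[0,1]}}{8L}\le\frac14\|q\|_{[0,1]}.
$$

Thus $B_L$ has an inverse of norm at most $4/3$. Since $B_L1=1$, we can write $R_U=B_Lq$ with $\|q-1\|_{[0,1]}=o(1)$. It follows that

$$
(1+z)^LR_U(t)=\sum_{i=0}^L\binom Li q(i/L)\,z^i \tag{11}
$$

has positive coefficients. So $Q_U$ describes $b$ independent blocks, with total energy $hY$ for an integer $0\le Y\le n$. At every real temperature, the law of a block is within a factor $1+o(1)$ of a binomial law.

By Eq. (5), $\|U^{(l)}\|_J\le100N(CN^2)^l$. Consequently $U=O(N)$ at complex points within distance $N^{-2}$ of $J$. There $U/b=O(n^{-3/4})$, and the truncation of the exponential in Eq. (10) gives

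$$
\log Q_U=bL\log(1+z)+U(t)+O\big(n^{-(k+1)/2}\big). \tag{12}
$$

Suppose that $U,\tilde U\in\mathcal B$ have the same derivatives of orders $1,\dots,k$ at $t(\beta)$, where $\beta\in I$. Appendix B shows that the laws of $M$ energies drawn at $\beta$ satisfy

$$
\mathrm{TV}\big(P_{U,\beta}^{\otimes M},P_{\tilde U,\beta}^{\otimes M}\big)\le C\sqrt M\,\delta,
\qquad \delta=N^{10k+11}n^{-(k+1)/2}. \tag{13}
$$

Our choice of $c_0$ ensures that $K\sqrt M\delta\to0$.

Given a successful procedure, we now build one that sees only derivatives. When the temperature $\beta$ is requested, the new procedure is told $U'(t),\dots,U^{(k)}(t)$ exactly. It selects the element $\tilde U\in\mathcal B$ with these derivatives whose coefficient vector has the least Euclidean norm. It then simulates $M$ energies from $Q_{\tilde U}$ and passes them to the original procedure. By Eq. (13) and successive coupling, it succeeds with probability at least $3/4-o(1)$ for each $U\in\mathcal B$.

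Draw $U$ uniformly from $\mathcal B$, and condition on all random numbers used by the new procedure. Each query is then a linear map on $\mathcal U$, determined by the previous answers. By induction, the conditional law of $U$ given all answers is uniform on the section of $\mathcal B$ by an affine subspace.

The second assumption supplies a direction $u$ parallel to this subspace. Normalize it by $\|u\|_J=1$. By Eq. (12), the curves for $U$ and $U+u$ differ by $1+o(1)>2\eta$ in the supremum norm. If $u$ is monotone, their values of $\Delta$ differ by the same amount.

Within the section, translation by $u$ preserves volume and does not change the output. It maps successful points with $\|U\|_J\le100N-1$ to unsuccessful points. Since $\dim\mathcal U\le N$, the inequality $\|U\|_J\le100N-1$ has unconditional probability at least $(1-1/(100N))^N\ge0.99$. Averaging over the sections gives

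$$
\mathbb P(\text{success})-0.01\le\mathbb P(\text{failure}).
$$

The success probability is at most $0.505$, a contradiction. ∎

## IV. Scaling of the number of replicas with and without a transition

We first prove the lower bounds in Theorem 1, taking $G=\Omega$. The set $S$ is a closed Jordan region with two real segments attached, so its complement is connected. Extend $x(\beta(t))$ from $t(\overline\Omega)$ to $S$ by a constant on each segment. The extension is continuous on $S$ and analytic in its interior. By Mergelyan's theorem, it is a uniform limit of polynomials, which can be taken real by symmetry.

The derivatives of these polynomials converge on $J$. After a small affine correction we obtain, for each $\epsilon>0$, a fixed real polynomial $\xi$ that maps $J$ monotonically onto $[-1,1]$ and satisfies

$$
\xi(t_-)=-1,\qquad \xi(S)\subset\mathcal E_{\gamma+\epsilon}.
$$

Define

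$$
\mathcal U=\{P\circ\xi:\ \deg P\le d,\ P(-1)=0\},\qquad
d=\left\lfloor\frac{(1-\epsilon)\log n}{\gamma+\epsilon}\right\rfloor.
$$

We may take $N=\lceil C\log n\rceil$. Equation (5) gives $\|U\|_S\le n^{1-\epsilon}\|U\|_J$, which implies the first assumption of Proposition 4. Given $t_1,\dots,t_K\in J$, set

$$
P(x)=\int_{-1}^x\prod_{j=1}^K\big(y-\xi(t_j)\big)^m\,dy.
$$

If $mK<d$, then $u=P\circ\xi$ belongs to $\mathcal U$. Its first $k$ derivatives vanish at each $t_j$, and it is monotone on $J$ because $m$ is even. Hence $K_n(\mathcal Z)\ge d/m$. For the curve, monotonicity is not needed, and the exponent $k$ gives $\overline K_n(\mathcal Z)\ge d/k$. Letting $\epsilon\downarrow0$ completes the proof of Theorem 1. ∎

We turn to Theorem 2, beginning with the upper bound. Since $|F'|\le n$ on the real axis, the part of $I$ within $n^{-2}$ of $\beta_c$ contributes at most $2/n$ to $\Delta$. Divide the remainder into $O(\log n)$ intervals, each of length at most a small constant times its distance from $\beta_c$. We can arrange that each length is at most one, and that the concentric disk with that length as its radius lies in $W(\beta_c)$.

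Rescale each interval to unit length. The rescaled energies still lie in $[0,n]$, and the partition function has no zeros in a fixed disk. Section II, used with one cumulant, estimates the increment of $F$ with $O(\log n)$ replicas. The error and the failure probability are $O(n^{-c})$. Summing the increments proves $K_n(\mathcal Z(\beta_c))=O(\log^2n)$.

For the lower bound, take $G=W(\beta_c)$ and $t_c=t(\beta_c)$. Uniformly on $\overline\Omega$,

$$
t-t_c=-\tfrac h4(\beta-\beta_c)\,[1+O(h^2)].
$$

Put $v=(t-t_c)^2$. Because $\phi<\pi/4$, for small $h$ there is $\kappa\in(0,1)$ such that $S$ lies in the double sector

$$
\Sigma=\{t:\ |v|\le1,\ \operatorname{Re}v\ge\kappa|v|\}.
$$

The image of $J$ under $v$ is an interval $[0,v_0]$, with $0<v_0\le1$.

We first construct a large space of rational functions that grow slowly away from this interval. The function $w=\sqrt{v/(v-v_0)}$ maps the complement of $[0,v_0]$ in the Riemann sphere onto the right half-plane. For $0<\tau\le1$ and $1\le j\le d$, put

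$$
w_j=\tfrac12e^{-j\tau},\qquad \sigma_j=\frac{v_0w_j^2}{1-w_j^2},
$$

so that $w(-\sigma_j)=w_j$. Let $g(v)=P(v)/\prod_j(v+\sigma_j)$ with $\deg P\le d$. The maximum principle, applied to $g\prod_j(w-w_j)/(w+w_j)$, yields

$$
|g(v)|\le\|g\|_{[0,v_0]}\prod_{j=1}^d\left|\frac{w+w_j}{w-w_j}\right|.
$$

If $\operatorname{Re}v\ge0$, then $w^2$ lies outside the open disk with diameter $[0,1]$. Thus $\zeta_j=w/w_j$ satisfies $|\zeta_j^2-1|\ge1$, and the logarithm of the $j$th factor is at most $C\min(|\zeta_j|,|\zeta_j|^{-1})$. Summing two geometric series gives an absolute constant $C_1$ such that

$$
|g(v)|\le e^{C_1/\tau}\|g\|_{[0,v_0]}\qquad(\operatorname{Re}v\ge0). \tag{14}
$$

Choose $\tau=4C_1/\log n$ and $d=\lfloor c_1\log^2n\rfloor$. The factor in Eq. (14) is then $n^{1/4}$, and $\sigma_d\ge cn^{-8C_1c_1}$.

Next we replace the reciprocal of the denominator by the polynomial

$$
\Pi(v)=\prod_{j=1}^d\frac{1-[1-\kappa(v+\sigma_j)/2]^l}{v+\sigma_j},\qquad
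l=\lceil\sigma_d^{-1}\log^2n\rceil.
$$

On $\Sigma$, the number $y=v+\sigma_j$ satisfies $\operatorname{Re}y\ge\kappa|y|$ and $\sigma_d\le|y|\le2$. Hence $|1-\kappa y/2|^2\le1-\kappa^2\sigma_d/2$, and

$$
\Pi(v)\prod_j(v+\sigma_j)=1+o(1)\quad\text{uniformly on }\Sigma. \tag{15}
$$

In particular, $\Pi>0$ on $[0,v_0]$.

Let $\mathcal U$ consist of the real polynomials $U$ with $U(t_-)=0$ and $U'(t)=\Pi(v)P(v)$, where $\deg P\le d$. Their degrees are at most $n^{8C_1c_1+o(1)}$. This is less than $N=\lfloor n^{c_0}\rfloor$ if $c_1$ is small. Integrating along segments from $t_c$, which stay in $\Sigma$, and using Eqs. (14), (15), and (5), we find

$$
\|U\|_S\le\|U\|_J+2n^{1/4}\|U'\|_J\le CN^2n^{1/4}\|U\|_J\le nN^{-6}\|U\|_J.
$$

If $mK\le d$, the choice $P(v)=\prod_{j=1}^K[v-v(t_j)]^m$ gives a nonzero element of $\mathcal U$ that is monotone on $J$ and has the required vanishing derivatives. Proposition 4 gives $K_n(\mathcal Z(\beta_c))>d/m$, which proves Theorem 2. ∎

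## V. Analysis of the square-root law

When $\beta_c$ is unknown, a small step in the entropy can be hidden between the replicas. For $\beta_c$ in the middle half of $I$, write $z_c=z(\beta_c)$ and $t_c=t(\beta_c)$, and compare

$$
Q_0=(1+z)^n,\qquad Q_c=(1+z)^n+\frac12\sum_{y>nt_c}\binom nyz^y.
$$

For small $h$, Taylor's formula gives, uniformly on $\Omega$,

$$
\psi(\beta):=\log\frac{1+z}{1+z_c}+ht_c(\beta-\beta_c)
=\frac{h^2}8(\beta-\beta_c)^2[1+O(h^2)].
$$

Thus $\operatorname{Re}\psi\ge c|\beta-\beta_c|^2$ in $W(\beta_c)$. If $\operatorname{Re}\beta>\beta_c$, then $|z|<z_c$ and

$$
\sum_{y>nt_c}\binom ny|z|^y\le\left(\frac{|z|}{z_c}\right)^{nt_c}(1+z_c)^n
=|Q_0|\,e^{-n\operatorname{Re}\psi}. \tag{16}
$$

If $\operatorname{Re}\beta<\beta_c$, the same bound holds for the sum over $y\le nt_c$.

It follows that $Q_c/Q_0$ is within $\frac12e^{-n\operatorname{Re}\psi}$ of $1$ in the right wedge, and within the same distance of $3/2$ in the left wedge. Both systems therefore belong to $\mathcal Z(\beta_c)$. Their values of $\Delta$ differ by $\log(3/2)+o(1)>2\eta$.

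Equation (16) also bounds the total variation distance between their energy laws at $\beta\in I$ by $Ce^{-cn(\beta-\beta_c)^2}$. This is at most $n^{-a-1}$ when $|\beta-\beta_c|>r$, where $r=C\sqrt{(\log n)/n}$ with $C$ large.

Run a procedure with $K\le|I|/(40r)$ on $Q_0$. Averaging over $\beta_c$, we find a value for which the probability of any replica falling within $r$ of it is at most $1/10$. The runs on $Q_0$ and $Q_c$ can then be coupled to give the same output with probability at least $9/10-o(1)$. Success on both systems would require different outputs with probability at least $1/2$. This proves the lower bound in Eq. (4).

The upper bound uses overlap in the usual way, through an adaptive schedule [6] and Huber's paired product estimator [7]. We include the argument in order to count every temperature visited. Let the system be arbitrary, write $\mu=-F'$, and put $\lambda=\frac12(a-1)\log n$.

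Start with a uniform grid whose mesh $\ell$ lies between $\frac12\sqrt{\lambda/n}$ and $\sqrt{\lambda/n}$. At each temperature visited, use half of the sample to compute the mean energy $\hat\mu$. Bisect a cell $[\beta,\beta']$ whenever

$$
(\beta'-\beta)[\hat\mu(\beta)-\hat\mu(\beta')]>\lambda. \tag{17}
$$

By Hoeffding's inequality, with probability $1-o(1)$ the means at the first $n$ temperatures visited all have errors at most $\sqrt n$. On this event, the left side of Eq. (17) is within $2\sqrt\lambda\le\lambda/2$ of its exact value.

A bisected cell of length $2^{-i}\ell$ then carries a drop in $\mu$ of at least $2^{i-1}\lambda/\ell$. The function $\mu$ is nonincreasing and its total drop is at most $n$. Summing over $i$, there are at most $4n\ell/\lambda$ bisections. We abort if this number is exceeded, so that $K=O(\sqrt{n/\log n})$ always.

For each final cell, convexity of $F$ gives $D_{1/2}\le2\lambda$ in Eq. (1). Use the other half of the samples to estimate $Q(\bar\beta)/Q(\beta)$ by the average of $e^{-(\bar\beta-\beta)E}$ at $\beta$. Estimate $Q(\bar\beta)/Q(\beta')$ in the same way at $\beta'$. Each weight has relative second moment $e^{D_{1/2}/2}\le e^\lambda$. The expected sum of the absolute relative errors is therefore

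$$
O\big(Ke^{\lambda/2}M^{-1/2}\big)=O\big(n^{-(a-1)/4}\big).
$$

The telescoping product estimates $e^\Delta$ with a relative error that tends to zero in probability. This proves Theorem 3. ∎

## VI. Conclusions

For estimating free energies from polynomially many energy samples, the square-root law of Ref. [1] can in general be improved only by a factor of order $\sqrt{\log n}$. A single point of unknown location at which zeros may approach the real axis already imposes this limit. Knowing the location reduces the number of replicas to order $\log^2n$. Excluding the zeros altogether reduces it to order $\log n$, with the constant in Eq. (2).

In the last case the design rule is simple. For runs of length $n^a$ with $1<a<3$, Gauss–Legendre integration of the mean energy in the coordinate $x$ uses asymptotically the fewest replicas. Reweighting, heat capacities, and adaptive placement cannot improve the leading term in the worst case.

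These statements concern estimation from equilibrated, independent energy samples. They do not reduce the number of replicas needed for swaps to be accepted, and the lower bounds do not cover methods that inspect the Hamiltonian or other observables. We have not determined the constants in Theorems 2 and 3, the values at the jumps of Eq. (2), or the lower bounds for $\phi\ge\pi/4$.

## Appendix A: Proof of Eq. (8)

All norms and integrals here are on $[-1,1]$. Let $\ell_j(x)=p(x)/[(x-x_j)p'(x_j)]$ be the Lagrange polynomials. By Eq. (7), they are mutually orthogonal for the weight $p^{m-2}$. Their sum is one, so

$$
\int\ell_j^2p^{m-2}\le\int p^{m-2}\le2\|p\|^{m-2}.
$$

Markov's inequality implies $\|P\|\le Cd^2\int|P|$ for polynomials of degree at most $d$, where $d\ge1$. Apply this to $\ell_j^2p^{m-2}$ and evaluate at a point $x_*$ where $|p|$ is maximal. The result is $|\ell_j(x_*)|\le CK$, and hence $\|p\|\le CK|p'(x_j)|$. The mean value theorem and Eq. (5) now give

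$$
\|\ell_j\|\le\frac{\|p'\|}{|p'(x_j)|}\le CK^3.
$$

The interpolant is $Hf=\sum_j\ell_j^kP_j$, where $P_j$ is the Taylor polynomial of degree $k-1$ of $f/\ell_j^k$ at $x_j$. We have $\ell_j(x_j)=1$, and by Eq. (5) the derivatives of $\ell_j$ of order less than $k$ are $O(K^C)$. Since $k$ is fixed, Eq. (8) follows. ∎

## Appendix B: Proof of Eq. (13)

Let $p$ and $\tilde p$ now denote the two laws of $Y$ at $\beta$, and let $\Phi$ and $\tilde\Phi$ be their moment generating functions. Thus $\Phi(\theta)=Q_U(\beta-\theta/h)/Q_U(\beta)$. Put $\varrho=L^2n^{-1/2}=O(N^8n^{-1/2})$.

The derivatives of $\tilde U-U$ of orders $1,\dots,k$ vanish at $t(\beta)$. Its $l$th derivative is at most $200N(CN^2)^l$ in modulus. Taylor's formula and Eq. (12) give, for complex $|\theta|\le2\varrho$,

$$
\frac{\tilde\Phi(\theta)}{\Phi(\theta)}
=1+O\big(N(N^2\varrho)^{k+1}\big)=1+O(\delta). \tag{B1}
$$

Consider either system after an exponential tilt by a real $|\theta|\le\varrho$. By Eq. (11), $Y$ is a sum of $b$ independent variables in $\{0,\dots,L\}$. Each has a law within a factor $1+o(1)$ of a binomial law whose parameter is bounded away from $0$ and $1$. The variance $s^2$ of $Y$ is therefore of order $n$.

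In each block, two adjacent values have probability at least $cL^{-1/2}$. The characteristic function of a block thus has modulus at most $e^{-c\omega^2/L}$ on $[-\pi,\pi]$. For the centered characteristic function $\chi_\theta$ of $Y$, this gives

$$
|\chi_\theta(\omega)|\le e^{-cL^2}\qquad(\varrho\le|\omega|\le\pi). \tag{B2}
$$

As $L\ge\log^4n$, the right side is smaller than any power of $1/n$. For $|\omega|\le\varrho$, expansion of each block to third order gives

$$
\chi_\theta(\omega)=\exp\left[-\tfrac12s^2\omega^2+O(bL^3\varrho^3)\right]
=[1+o(1)]\,e^{-s^2\omega^2/2}, \tag{B3}
$$

because $bL^3\varrho^3=O(N^{32}n^{-1/2})$ and $c_0<1/64$.

Let $y_\pm=(\log\Phi)'(\pm\varrho)$. For an integer $y\in[y_-,y_+]$, choose a real $|\theta|\le\varrho$ with $(\log\Phi)'(\theta)=y$. Fourier inversion gives

$$
p(y)=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi(\theta+i\omega)e^{-(\theta+i\omega)y}\,d\omega
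=\frac{\Phi(\theta)e^{-\theta y}}{2\pi}\int_{-\pi}^{\pi}\chi_\theta(\omega)\,d\omega.
$$

By Eqs. (B2) and (B3), both $\int\chi_\theta$ and $\int|\chi_\theta|$ equal $[1+o(1)]\sqrt{2\pi}/s$.

Write the inversion formula for $\tilde p(y)$ with the same $\theta$. On $|\omega|\le\varrho$, the two integrands agree up to the factor in Eq. (B1). On the remaining range, both are negligible by Eq. (B2). Hence

$$
\tilde p(y)=[1+O(\delta)]\,p(y)\qquad(y_-\le y\le y_+).
$$

For the tails, Chernoff's bound gives

$$
p(Y>y_+)\le\Phi(\varrho)e^{-\varrho y_+}
=\exp\left[-\int_0^\varrho\theta\,(\log\Phi)''(\theta)\,d\theta\right]\le e^{-cL^4}.
$$

By Eq. (B1), twice this bound holds under $\tilde p$. The lower tails are treated in the same way. Consequently

$$
\sum_y\left(\sqrt{p(y)}-\sqrt{\tilde p(y)}\right)^2=O(\delta^2).
$$

This squared Hellinger distance is subadditive over independent samples, and its square root bounds the total variation distance. Equation (13) follows. ∎

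## References

[1] C. Predescu, *Entropic effects in large-scale Monte Carlo simulations*, Phys. Rev. E **76**, 016704 (2007).

[2] D. A. Kofke, J. Chem. Phys. **117**, 6911 (2002).

[3] V. Kolmogorov, *A faster approximation algorithm for the Gibbs partition function*, arXiv:1608.04223.

[4] D. G. Harris and V. Kolmogorov, *Parameter estimation for Gibbs distributions*, arXiv:2007.10824.

[5] H. Guo, H. Liu, X. Yang, Y. Yin, and Y. Zhang, *Optimal simulated annealing for partition function estimation*, arXiv:2609.20337.

[6] D. Štefankovič, S. Vempala, and E. Vigoda, J. ACM **56**, 18 (2009).

[7] M. Huber, Ann. Appl. Probab. **25**, 974 (2015).

[8] G. Micaletto, *Finite-sample bounds for estimating normalizing constants by classification*, arXiv:2610.17403.

[9] G. Hummer and A. Szabo, J. Chem. Phys. **105**, 2004 (1996).

[10] J. Liu, A. Sinclair, and P. Srivastava, J. Math. Phys. **60**, 103304 (2019).

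[11] A. Barvinok, *Combinatorics and Complexity of Partition Functions* (Springer, 2016).

[12] P. Turán, Acta Sci. Math. (Szeged) **12**, 30 (1950).

[13] N. S. Bakhvalov, USSR Comput. Math. Math. Phys. **7**(5), 63 (1967).

[14] N. Hale and L. N. Trefethen, SIAM J. Numer. Anal. **46**, 930 (2008).

[15] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity* (Academic Press, 1988).

[16] D. J. Newman, Michigan Math. J. **11**, 11 (1964).

[17] I. Diakonikolas, D. M. Kane, and A. Stewart, *Properly learning Poisson binomial distributions in almost polynomial time*, arXiv:1511.04066.
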